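# Which Feasibility Functions Tolerate a Threshold in Feasible Policy Iteration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible policy iteration (FPI) solves safe reinforcement learning problems with any feasibility function, provided that the feasible region is the zero set of that function. Implementations use a positive threshold $p$ instead. We determine when the guarantees survive this change, for every feasibility function whose backup depends only on the violation indicator and the successor's value. The region expands monotonically on all deterministic problems if and only if a certain type of binary word does not exist. Termination obeys a dichotomy. If the function ignores sub-threshold risk after a violation, FPI stops in polynomially many iterations. Otherwise, deciding whether it stops is PSPACE-hard at a fixed discount factor $\gamma$. Hence the constraint decay function is the only linear choice that always terminates. When the threshold admits no unsafe action, the cost value function has a sharp transition near $p=1-\gamma$. Below it, FPI becomes safe in a number of iterations independent of the problem size. Above it, deciding whether FPI ever becomes safe is PSPACE-hard.

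## I. Introduction

Safe reinforcement learning (RL) seeks a policy that earns high reward without violating a state constraint. Yang et al. [1] proposed a dynamic programming algorithm for this problem, called feasible policy iteration (FPI). It evaluates a *feasibility function*, which vanishes exactly where the current policy is safe. It then improves reward on that set and reduces risk elsewhere. They prove monotonicity and convergence for every feasibility function and give two examples. The cost value function (CVF) is the discounted number of violations. The constraint decay function (CDF) is the discount factor raised to the time of the first violation. In their theory the two are interchangeable.

A learned function is rarely exactly zero, so the implementation in [1] accepts a state whose value is below $p=0.1$. This is justified by the assumption that doomed states fail quickly [2]. That argument concerns which states pass the threshold, but the threshold also changes the iteration. States inside the region can now raise their risk in pursuit of reward, while states outside react to that risk. We therefore ask for which feasibility functions, and which thresholds, FPI still works.

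We give necessary and sufficient conditions for monotonic region expansion (Theorem IV.1) and for termination (Theorems V.1 and V.2). The CDF meets both at every threshold. The CVF never meets the second, and never meets the first when $\gamma\ge2^{-1/3}$.

We then grant the assumption of fast failure and show that it does not rescue the CVF (Theorems VI.1 and VI.2). At $\gamma=0.99$, FPI with the CVF finds an optimal safe policy when $p\le0.0101$. For $0.0103\le p\le0.99$ it can remain unsafe forever, even if every non-violating state is feasible and the unconstrained optimum is safe. Finally, we show that a small change to the CVF backup restores the guarantees.

## II. Related Work

### A. Thresholded safety critics

Thresholding one criterion while optimizing another goes back to Gábor et al. [3] and Geibel and Wysotzki [4], and is common in deep safe RL [5], [6]. The closest work is that of Lee et al. [7]. They give a stochastic example in which policy iteration with a thresholded failure probability oscillates, and propose recursive constraints as a remedy. The loop in part 2 of Theorem IV.1 is a deterministic counterpart of their example. We show that such loops are the only obstruction to region expansion. Our other negative results have a different cause, and arise even when the threshold admits no unsafe action.

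Theiler and Kantaros [8] study general contractive backups for a fixed policy. They prove that no such backup can be both sound and strictly negative on safe states. We study a similar class of backups under policy improvement.

### B. Complexity of policy iteration

Ordinary policy iteration is strongly polynomial at a fixed discount factor [9]–[11]. Lemma V.1 is the action elimination argument of these works, written for nonlinear backups. Without a fixed discount factor, Fearnley and Savani [12] use circuit iteration to prove PSPACE-completeness results for a single-switch rule. Zhong and Ye [13] show that policy iteration is then not polynomial even on deterministic problems.

We also use circuit iteration, but the discount factor is fixed and the rewards come from a fixed finite set. The difficulty arises because the two halves of the update act as players with different payoffs. Cycling of dynamic programming in general-sum games was shown by Zinkevich et al. [14].

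## III. Problem Formulation

### A. Markov decision process with state constraints

Let $(\mathcal X,\mathcal U,f,r,\gamma)$ be a finite deterministic Markov decision process (MDP) with $0<\gamma<1$. Action sets may depend on the state, and $m$ is the number of state-action pairs. Each state has a *label* $c(x)\in\{0,1\}$ and is *violating* if $c(x)=1$. A policy $\pi$ assigns an action to each state. Its discounted return is $V^\pi$, and $Q^\pi(x,u)=r(x,u)+\gamma V^\pi(f(x,u))$.

The feasible region $\mathrm X^\pi$ consists of the states from which $\pi$ never meets a violating state. The maximum feasible region is $\mathrm X^*=\bigcup_\pi\mathrm X^\pi$. A policy is *safe* if $\mathrm X^\pi=\mathrm X^*$. It is an *optimal safe policy* if it also maximizes the return on $\mathrm X^*$ among safe policies.

### B. Local feasibility functions

**Definition III.1 (Local feasibility function).** Let $\varphi_0,\varphi_1:[0,\infty)\to[0,\infty)$ be nondecreasing and $\gamma$-Lipschitz, with $\varphi_0(0)=0$, $\varphi_0(v)>0$ for $v>0$, and $\varphi_1(0)=1$. The associated feasibility function $F^\pi$ is the fixed point of
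$$R^\pi F(x)=\varphi_{c(x)}\big(F(f(x,\pi(x)))\big).$$

The operator $R^\pi$ is a monotone $\gamma$-contraction, and $F^\pi$ vanishes exactly on $\mathrm X^\pi$. These are the axioms of [1]. The condition $\varphi_1(0)=1$ only fixes the scale.

**Example III.1 (Linear feasibility functions).** Take $\varphi_0(v)=\gamma v$ and $\varphi_1(v)=1+\beta v$ with $0\le\beta\le\gamma$. The CDF is the case $\beta=0$, and the CVF is the case $\beta=\gamma$.

Let $F^*$ be the fixed point of $R^*F(x)=\min_u\varphi_{c(x)}(F(f(x,u)))$, and put
$$G^\pi(x,u)=\varphi_{c(x)}(F^\pi(f(x,u))),\qquad G^*(x,u)=\varphi_{c(x)}(F^*(f(x,u))).$$
With $M=1/(1-\gamma)$, we have $F^*\le F^\pi\le M$ and $G^*\le G^\pi\le M$.

### C. Thresholded feasible policy iteration

Fix $0<p\le1$. The *region* of $\pi$ is $\mathrm X^\pi_p=\{x:F^\pi(x)<p\}$, and it contains no violating state. An action is *admissible* if $G^\pi(x,u)<p$. One iteration replaces $\pi$ by a policy $\pi'$ with
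$$
\pi'(x)\in\begin{cases}
\arg\max\{Q^\pi(x,u):G^\pi(x,u)<p\}, & x\in\mathrm X^\pi_p,\\
\arg\min_uG^\pi(x,u), & x\notin\mathrm X^\pi_p.
\end{cases}\tag{1}
$$
The current action is kept whenever it is an optimizer, and other ties are broken arbitrarily. The iterates are $\pi_0,\pi_1,\dots$, and the algorithm *terminates* when $\pi'=\pi$. From now on, FPI means (1). On a given MDP, it agrees with the algorithm of [1] for all sufficiently small $p$.

Our $G^\pi$ follows the training target in [1], whose accompanying text shifts the function by one step. With our convention the current action is admissible throughout the region, as the interior point step of [1] requires.

## IV. Condition for Region Expansion

### A. Words and excursions

For a binary word $a=a_0\cdots a_{n-1}$, define
$$\varphi_a=\varphi_{a_0}\circ\cdots\circ\varphi_{a_{n-1}},\qquad \ell(a)=\varphi_a(0).$$
The empty word gives the identity map. Each $\varphi_a$ is nondecreasing and $\gamma^{n}$-Lipschitz. Each value $F^\pi(x)$ or $G^\pi(x,u)$ is the nondecreasing limit of $\ell(a)$ over the prefixes $a$ of the corresponding label sequence.

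The following lemma tracks the new policy until it enters the old region.

**Lemma IV.1 (Excursion).** Let $x=x_0,x_1,\dots$ be a trajectory of $\pi'$.

1. If $x_t\notin\mathrm X^\pi_p$ for all $t\ge1$, then $F^{\pi'}(x)\le G^\pi(x,\pi'(x))$.
2. Otherwise, let $T\ge1$ be the first time with $x_T\in\mathrm X^\pi_p$, and let $a=c(x_0)\cdots c(x_{T-1})$. Then $F^{\pi'}(x)=\varphi_a(F^{\pi'}(x_T))$ and $\ell(a)\le G^\pi(x,\pi'(x))$.

*Proof.* If $x_t\notin\mathrm X_p^\pi$, then (1) gives $\varphi_{c(x_t)}(F^\pi(x_{t+1}))\le F^\pi(x_t)$. Hence, whenever $n\ge1$ and $x_1,\dots,x_{n-1}$ lie outside the region,
$$\ell(c(x_0)\cdots c(x_{n-1}))\le\varphi_{c(x_0)\cdots c(x_{n-1})}(F^\pi(x_n))\le G^\pi(x,\pi'(x)).$$
Let $n\to\infty$ in the first case and take $n=T$ in the second. The identity in part 2 is the fixed point equation applied $T$ times. ∎

### B. Traps

**Definition IV.1 (Trap).** A nonempty word $a$ is a *trap* for $p$ if $\ell(a)<p\le\varphi_a(p)$.

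A trap passes the threshold when it is followed once, but fails when it is repeated forever.

**Theorem IV.1 (Region expansion).**

1. If $p$ has no trap, then on every MDP we have $\mathrm X_p^{\pi_k}\subseteq\mathrm X_p^{\pi_{k+1}}$ and
$$\big\{F^*<p-\gamma^k\|F^{\pi_0}-F^*\|_\infty\big\}\subseteq\mathrm X_p^{\pi_k}\subseteq\{F^*<p\}.$$
2. If $p$ has a trap, there is an MDP in which a state enters and leaves the region forever.

*Proof.* Suppose that there is no trap. Assume that the maximum $P$ of $F^{\pi'}$ over $\mathrm X_p^\pi$ is at least $p$, and let $x$ attain it. Since $G^\pi(x,\pi'(x))<p$, part 2 of Lemma IV.1 must apply. It gives $P\le\varphi_a(P)$ with $\ell(a)<p$. Thus $\varphi_a(p)<p$, and
$$P\le\varphi_a(p)+\gamma(P-p)<P.$$
This contradiction proves $\mathrm X_p^\pi\subseteq\mathrm X_p^{\pi'}$.

Next we show that, for every state $x$ and every possibly empty word $a$,
$$\varphi_a(R^*F^\pi(x))<p\implies\varphi_a(F^{\pi'}(x))<p.\tag{2}$$
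If $x\in\mathrm X_p^\pi$, then $F^{\pi'}(x)<p$, which settles the empty word. For nonempty $a$, the premise gives $\ell(a)<p$, so $\varphi_a(F^{\pi'}(x))\le\varphi_a(p)<p$.

If $x\notin\mathrm X_p^\pi$, then $G^\pi(x,\pi'(x))=R^*F^\pi(x)$. Part 1 of Lemma IV.1 gives (2) directly. Part 2 gives a nonempty word $a'$ with $F^{\pi'}(x)\le\varphi_{a'}(p)$ and $\ell(aa')<p$. Then $\varphi_a(F^{\pi'}(x))\le\varphi_{aa'}(p)<p$.

We now prove by induction on $k$ that, for all $a$ and $x$,
$$\varphi_a\big((R^*)^kF^{\pi_0}(x)\big)<p\implies\varphi_a(F^{\pi_k}(x))<p.$$
The case $k=0$ is trivial. For the inductive step, choose a successor $y$ of $x$ with $(R^*)^{k+1}F^{\pi_0}(x)=\varphi_{c(x)}((R^*)^kF^{\pi_0}(y))$. The hypothesis for the word $a\,c(x)$ and the state $y$ gives $\varphi_a(R^*F^{\pi_k}(x))<p$, and (2) completes the step. Taking $a$ empty and using the contraction property of $R^*$ proves the left inclusion. The right inclusion follows from $F^*\le F^{\pi_k}$.

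Now let $a$ be a trap. Its first letter is $0$, since $\ell(a)<1$. Build a cycle labeled by $a$, and give its first state $y$ a second action that leads to an absorbing non-violating state. The cycle action at $y$ has reward $1$, and all other rewards are $0$.

When $y$ leaves the cycle, $F^\pi(y)=0$ and the cycle action has $G^\pi=\ell(a)<p$, so it is selected. When $y$ follows the cycle, $F^\pi(y)$ is the fixed point of $\varphi_a$. This is at least $p$ because $\varphi_a(p)\ge p$, so $y$ switches back. ∎

### C. Traps of the cost value function

The CDF has no traps, because its map $\varphi_a$ is constant whenever $a$ contains a $1$. For the CVF, traps are governed by expansions in base $1/\gamma$. We use two known results.

- If $1<\lambda\le2^{1/3}$, the gaps between consecutive finite sums of distinct powers $1,\lambda,\lambda^2,\dots$ tend to zero [15, Theorem 1.4(i)]. The non-Pisot hypothesis of that theorem is automatic in this range.
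- The set $\mathcal E=\{\omega\in[0,1):(2^n\omega\bmod1)\ge\omega\text{ for all }n\ge0\}$ has Lebesgue measure zero and Hausdorff dimension one [16], [17].

**Proposition IV.1 (Thresholds of the CVF).** If $\gamma\ge2^{-1/3}$, every $p\in(0,1]$ has a trap. If $\gamma=1/2$, the thresholds without traps form a set of measure zero and Hausdorff dimension one.

*Proof.* In the first case, put $\lambda=1/\gamma$. For large $n$, the interval $[\lambda^np-\gamma p,\lambda^np)$ contains a sum of distinct powers of $\lambda$. This sum is below $\lambda^n$, so it can be written as $\sum_{t=0}^na_t\lambda^{n-t}$ with $a_t\in\{0,1\}$. Multiplying by $\gamma^n$ gives $\ell(a)<p\le\ell(a)+\gamma^{n+1}p=\varphi_a(p)$.

For $\gamma=1/2$, put $\omega=p/2$. The words of length $n$ have values $\ell(a)=j2^{1-n}$ with $0\le j<2^n$. A trap therefore exists exactly when $0<(2^n\omega\bmod1)\le\omega$ for some $n\ge1$. For irrational $\omega$, this means $\omega\notin\mathcal E$. Since $\mathcal E\subseteq[0,1/2)$, the set in question differs from $2\mathcal E$ by a countable set. ∎

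## V. Condition for Termination

A stable region does not imply a stable policy. Choices inside the region may change the risk seen outside it, and choices outside may change the reward seen inside. The next condition removes the first of these effects.

**Definition V.1 (Forgetfulness).** A local feasibility function is *forgetful at $p$* if $\ell(1b)=1$ for every word $b$ with $\ell(b)<p$.

### A. Forgetful feasibility functions

Let $J$ be the least integer with $\gamma^J<1-\gamma$, so that $J\le1+M\ln M$.

**Lemma V.1 (Action elimination, after [9]–[11]).** Let $\psi_{x,u}:\mathbb R\to\mathbb R$ be nondecreasing and $\gamma$-Lipschitz. Put $\Psi^\pi W(x)=\psi_{x,\pi(x)}(W(f(x,\pi(x))))$ and $\Psi^*=\min_\pi\Psi^\pi$, with fixed points $W^\pi$ and $W^*$. If $\Psi^{\pi_{k+1}}W^{\pi_k}=\Psi^*W^{\pi_k}$ for all $k$, then $W^{\pi_k}=W^*$ for $k\ge mJ$.

*Proof.* Let $e_k=\|W^{\pi_k}-W^*\|_\infty$. Since $\Psi^{\pi_{k+1}}W^{\pi_k}\le W^{\pi_k}$, monotonicity gives $W^*\le W^{\pi_{k+1}}\le\Psi^*W^{\pi_k}$. Hence $e_{k+1}\le\gamma e_k$.

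Define $\Delta(x,u)=\psi_{x,u}(W^*(f(x,u)))-W^*(x)\ge0$ and $\Delta_k=\max_x\Delta(x,\pi_k(x))$. Monotonicity gives $\Delta_k\le e_k$, and contraction gives $e_k\le\gamma e_k+\Delta_k$. If $e_k>0$, then for every $j\ge k+J$,
$$\Delta_k\ge(1-\gamma)e_k>e_j\ge\Delta_j.$$
A pair attaining $\Delta_k$ is therefore not used by $\pi_j$. If $e_{mJ}>0$, the indices $k=0,J,\dots,mJ$ would give $m+1$ distinct pairs. ∎

Taking $W=-V$ shows that ordinary policy iteration, with our tie rule, satisfies $\pi_{k+1}=\pi_k$ for $k\ge mJ$.

**Theorem V.1 (Fast termination).** If the feasibility function is forgetful at $p$, then on every MDP we have $\pi_{k+1}=\pi_k$ for $k\ge2mJ+1$. The final region is $\{F^*<p\}$.

*Proof.* We clip risk from below, in the spirit of [3]. Let $q=\sup\{\ell(b):\ell(b)<p\}\le p$. By forgetfulness and continuity, $\varphi_1=1$ on $[0,q]$. Every value $G^\pi(x,u)<p$ is at most $q$, since it is a nondecreasing limit of values of $\ell$.

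Set $\psi_{x,u}(v)=\max\{q,\varphi_{c(x)}(\max\{q,v\})\}$. For $v\ge0$ this equals $\max\{q,\varphi_{c(x)}(v)\}$, because $\varphi_0(q)\le q$ and $\varphi_1$ is constant on $[0,q]$. The fixed points in Lemma V.1 are therefore $W^\pi=\max\{q,F^\pi\}$ and $W^*=\max\{q,F^*\}$, and
$$\psi_{x,u}(W^\pi(f(x,u)))=\max\{q,G^\pi(x,u)\}.$$
Both branches of (1) minimize this quantity, since an admissible action attains the least possible value $q$. Lemma V.1 gives $F^{\pi_k}\le\max\{q,F^*\}$ for $k\ge mJ$, and hence
$$G^*(x,u)\le G^{\pi_k}(x,u)\le\max\{\varphi_{c(x)}(q),G^*(x,u)\}.$$
Here $\varphi_0(q)<p$, and $\varphi_1(q)=1\le G^*(x,u)$ at violating states. Thus, for $k\ge mJ$, an action is admissible exactly when $G^*<p$, and every other action has $G^{\pi_k}=G^*$.

A state with no admissible action lies outside the region and minimizes a fixed function. Its action is constant from $\pi_{mJ+1}$ onward. Every other state receives an admissible action under either branch of (1), so it lies in the region from $\pi_{mJ+1}$ onward. What remains is ordinary policy iteration with fixed action sets, which needs at most $mJ$ further iterations. ∎

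### B. Simulation of Boolean networks

We show that any failure of forgetfulness, however small, allows FPI to carry out general computation.

A *network* has finitely many nodes. Node $i$ has a set $I(i)$ of one or two input nodes and a bit $\tau_i$. For a bit vector $\xi$, put $g_i(\xi)=\tau_i$ if $\xi_j=1$ for some $j\in I(i)$, and $g_i(\xi)=1-\tau_i$ otherwise. The nodes are thus OR, NOR, copy and NOT gates, updated simultaneously by $g$.

Suppose that a word $b$ satisfies $\ell(b)<p$ and $\ell(1b)>1$. It is nonempty and begins with $0$. Fix $L>|b|$ so large that $\delta=\gamma^LM$ satisfies
$$\delta<\tfrac12,\qquad\ell(b)+\delta<p,\qquad\varphi_1(\delta)<\varphi_1(\ell(b)).\tag{3}$$
The MDP of a network is defined as follows, with all unlisted rewards equal to zero.

- There is an absorbing state $\bot$, and a state $o$ that moves to $\bot$ with reward $1/2$. Both have label $0$.
- Node $i$ has two *rails* $x_i^0,x_i^1$ with label $0$ and a *sensor* $z_i$ with label $1$. Action $s\in\{0,1\}$ at $z_i$ moves to $x_i^s$ with reward $s$.
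- Each rail of node $i$ has an action with *tag* $\tau_i$ toward $z_j$ for each $j\in I(i)$. It also has an action with tag $1-\tau_i$ toward $o$.
- Each rail action reaches its destination in $L$ steps, through $L-1$ private states with one action each. For an action of $x_i^s$, the labels of the rail and these states spell $0^L$ if the tag is $s$, and $b0^{L-|b|}$ otherwise. We call such actions *quiet* and *noisy*, respectively.

A policy *encodes* $(\xi,\zeta)$ if, for every $i$, both rails of node $i$ choose tag $\xi_i$ and the sensor $z_i$ chooses action $\zeta_i$.

**Lemma V.2 (Simulation).** If the sensors choose $\zeta$ under $\pi$, then both rails of node $i$ choose tag $g_i(\zeta)$ under $\pi'$. If $\pi$ encodes $(\xi,\zeta)$, then $\pi'$ encodes $(g(\zeta),\xi)$.

*Proof.* Under every policy, a quiet action has $G^\pi\le\delta$ and a noisy action has $\ell(b)\le G^\pi\le\ell(b)+\delta$. By (3), every rail lies in the region and all its actions are admissible. A rail therefore chooses a destination with the largest $V^\pi$.

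Rewards lie in $[0,1]$, so every rail has $0\le V^\pi\le\delta$. Hence $V^\pi(z_j)\in[\zeta_j,\zeta_j+\delta]$, while $V^\pi(o)=1/2$. A sensor is chosen exactly when some input has $\zeta_j=1$. This proves the first claim.

Sensors are violating, so they minimize $G^\pi$. If $\pi$ encodes $(\xi,\zeta)$, then $x_i^{\xi_i}$ uses a quiet action and the other rail uses a noisy one. Thus
$$G^\pi(z_i,\xi_i)\le\varphi_1(\delta)<\varphi_1(\ell(b))\le G^\pi(z_i,1-\xi_i),$$
and $z_i$ chooses $\xi_i$. ∎

The next lemma is a standard form of circuit iteration.

**Lemma V.3 (Machine network).** Fix a deterministic polynomial-space machine that always halts. From an input, one can construct in polynomial time a network $g$, a vector $\xi$ and a node $i^*$ with $\xi_{i^*}=0$, such that the following holds. If the machine accepts, then $g^k(\xi)$ is eventually constant with bit $i^*$ equal to $1$. If it rejects, then $g^k(\xi)$ is not eventually constant and bit $i^*$ is always $0$.

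*Proof.* Let $C$ be a polynomial-size circuit for one step of the machine. Arrange that it sets a flag bit and freezes after acceptance, and that it flips a different bit forever after rejection. Insert copy gates to make $C$ layered, with depth $D\ge2$, and identify its output layer with its input layer.

Initialize this layer with the starting configuration $\eta$, and the other layers with the values that $C$ computes from $\eta$. After $k$ updates the input layer holds $C^{\lceil k/D\rceil}(\eta)$, and each other layer holds a delayed function of the input layer. Take $i^*$ to be the flag in the input layer. ∎

**Theorem V.2 (Hardness).** Fix $\gamma$, $p$ and a local feasibility function that is not forgetful at $p$. The following hold for MDPs with at most three actions per state and rewards in $\{0,\frac12,1\}$.

1. Some MDP has no policy with $\pi'=\pi$, and deciding whether such a policy exists is NP-hard.
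2. Deciding whether FPI terminates from a given policy is PSPACE-hard.
3. There is a family of $n$-state MDPs and initial policies on which FPI terminates only after $2^{n^{\Omega(1)}}$ iterations.

*Proof.* Start from a policy that encodes $(\xi,\xi)$. By Lemma V.2, $\pi_{2k}$ encodes $(g^k(\xi),g^k(\xi))$. If this sequence is not eventually constant, FPI does not terminate. If it is, the sensors eventually stop changing. The rails then perform ordinary policy iteration, which terminates. Since $b$ and $L$ are constants, Lemma V.3 proves part 2. For part 3, use a machine that counts through exponentially many configurations before accepting.

Lemma V.2 also shows that a policy with $\pi'=\pi$ encodes $(\zeta,\zeta)$ with $g(\zeta)=\zeta$. Conversely, the preceding paragraph turns any fixed point of $g$ into such a policy. Given a Boolean circuit, let each input node copy itself, and add a node that computes the NOR of itself and the circuit's output. This network has a fixed point exactly when the circuit is satisfiable, which proves part 1. ∎

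Together, Theorems V.1 and V.2 say that FPI terminates on every MDP if and only if the feasibility function is forgetful at $p$. This singles out the CDF.

**Proposition V.1 (Uniqueness of the CDF).** Suppose that $\varphi_1$ is concave or real-analytic, and that for some $p\in(0,1]$ FPI always terminates. Then $\varphi_1\equiv1$, and $F^\pi$ is a strictly increasing function of the CDF. In the linear family, this forces $\beta=0$.

*Proof.* By Theorem V.2 the function is forgetful at $p$. For large $j$ we have $0<\ell(0^j1)<p$, so $\varphi_1=1$ on an interval of positive length starting at $0$. Either hypothesis then makes $\varphi_1$ constant. If the first violation occurs at time $N$, then $F^\pi(x)=\varphi_{0^N}(1)$, which decreases strictly to zero as $N$ grows. ∎

## VI. Safety under Fast Failure

The constructions above use violations that are too distant for the threshold to detect. We now exclude them. Throughout this section the feasibility function is linear, as in Example III.1.

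**Definition VI.1 (Exact threshold).** The threshold $p$ is *exact* for an MDP if $G^*(x,u)<p$ only when $x$ and $f(x,u)$ both lie in $\mathrm X^*$.

Under an exact threshold, $\mathrm X_p^\pi\subseteq\mathrm X^*$ and every admissible action keeps the state in $\mathrm X^*$. Following [2], an MDP has *failure horizon* $H$ if every trajectory starting outside $\mathrm X^*$ is in a violating state at some time $t\le H$. Every $p\le\gamma^{H+1}$ is then exact.

**Lemma VI.1 (Safety persists).** If $p$ is exact and some iterate is safe, then all later iterates are safe, and FPI terminates at an optimal safe policy.

*Proof.* For a safe policy $\pi$, the region is $\mathrm X^*$. The admissible actions are exactly those from $\mathrm X^*$ to $\mathrm X^*$, and they have $G^\pi=0$. Thus $\pi'$ is safe and minimizes $G^\pi$ at every state. On $\mathrm X^*$, the update is ordinary policy iteration over these actions. By Lemma V.1, $F^{\pi_k}$ reaches $F^*$ and the return on $\mathrm X^*$ reaches its optimum. The tie rule then stops the iteration. ∎

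### A. Small thresholds

**Theorem VI.1 (Geometric convergence to safety).** Let $p$ be exact and suppose that $\beta p<1-\gamma$. Put $\rho=\gamma/(1-\beta p)<1$. Then $\pi_k$ is safe whenever $\rho^k<(1-\gamma)p$, and FPI terminates at an optimal safe policy.

*Proof.* If the first $1$ of a word $a$ is in position $j$, then $\ell(a)\ge\gamma^j$ and the slope of $\varphi_a$ is at most $\beta\gamma^j$. Hence
$$\varphi_a(v)\le\ell(a)(1+\beta v).\tag{4}$$
A nonempty word with no $1$ satisfies $\varphi_a(v)\le\gamma v$.

Write $\pi=\pi_k$ and $\pi'=\pi_{k+1}$. Let $P$ be the maximum of $F^{\pi'}$ on $\mathrm X_p^\pi$, or $0$ if that set is empty. Applying Lemma IV.1 at a maximizer gives $P<p$, or $P\le\gamma P$, or $P\le p(1+\beta P)$. In each case,
$$1+\beta P\le\frac1{1-\beta p}.\tag{5}$$

We may assume $\mathrm X^*\ne\emptyset$. Let $E_k=\max_{\mathrm X^*}F^{\pi_k}$, and suppose that $E_{k+1}>0$ is attained at $x$. The successor $x_1=f(x,\pi'(x))$ lies outside $\mathrm X^*$, since otherwise $E_{k+1}\le\gamma E_{k+1}$. By exactness, $E_{k+1}\ge p$ and $\pi'(x)$ was not admissible. Thus $x$ was updated by the second branch of (1). Since $x$ has a successor in $\mathrm X^*$,
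$$G^\pi(x,\pi'(x))\le\gamma E_k.$$
A trajectory from $x_1\notin\mathrm X^*$ can reach $\mathrm X_p^\pi\subseteq\mathrm X^*$ only through a violating state. Lemma IV.1, (4) and (5) therefore give
$$E_{k+1}\le(1+\beta P)\gamma E_k\le\rho E_k.$$
So $E_k\le\rho^kM$, and for $k\ge1$ the number $E_k$ is either zero or at least $p$. Lemma VI.1 finishes the proof. ∎

### B. Large thresholds

In the proof above, discounting reduces the error by a factor $\gamma$, while choices inside the region can increase it by a factor $1/(1-\beta p)$. We now show that this increase can recur in every iteration. Assume that some integer $K\ge2$ satisfies
$$1-\gamma<\beta\gamma^K<\frac{\beta p}{\gamma+\beta p}.\tag{6}$$
If $\gamma>1/2$ and $p\le\gamma$, such a $K$ exists whenever
$$\beta p>(1-\gamma)\frac{\gamma}{2\gamma-1}.\tag{7}$$
Indeed, take the largest $K$ with $\beta\gamma^K>1-\gamma$. Then $K\ge2$, because $\beta\gamma^2\ge\gamma\beta p>1-\gamma$. Moreover, $\beta\gamma^K\le(1-\gamma)/\gamma$, which by (7) is below the right side of (6).

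Condition (7) differs from the bound in Theorem VI.1 by a factor $1+O(1-\gamma)$. The bound $1-\gamma$ is itself best possible: if $\beta\gamma^K$ is just above $1-\gamma$, then (6) only requires $\beta p$ to be just above $1-\gamma$.

**Theorem VI.2 (Failure above the critical threshold).** Fix $\gamma,\beta,p$ satisfying (6).

1. If $p\le\gamma$, there is an MDP on which FPI alternates forever between two unsafe policies. In this MDP, $p$ is exact, every non-violating state is feasible, and the unconstrained optimal policy is safe.
2. If $p\le\gamma^2$, deciding whether FPI ever produces a safe policy from a given initial policy is PSPACE-hard. This holds for MDPs with failure horizon $1$, for which $p$ is exact.

*Proof of part 1.* Fix a rational $\theta\in(0,\gamma^{K-1})$. The *oscillator* has an absorbing state $\bot$ and, for $i\in\{0,1\}$, states $y_i,w_i,d_i$. Only $w_0$ and $w_1$ are violating, and unlisted rewards are zero.

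- At $y_i$, action *stay* moves to $y_{1-i}$ with reward $1$, and action *exit* moves to $w_i$.
- The state $w_i$ moves to $d_i$.
- At $d_i$, action *stop* moves to $\bot$ with reward $\theta$. Action *go* reaches $y_i$ in $K-1$ steps along a private path.

The unconstrained optimum uses stay and go, and it is feasible from every non-violating state. The failure horizon is $0$, so $p$ is exact.

Let $\sigma_i$ be the policy in which $y_i$ exits, $d_i$ goes, $y_{1-i}$ stays and $d_{1-i}$ stops. Put $\kappa=\gamma/(1-\beta\gamma^K)$. Condition (6) says that $\kappa>1$ and $\gamma^K\kappa<p$. Under $\sigma_1$,
$$F(y_1)=\kappa,\quad F(y_0)=\gamma\kappa,\quad F(d_0)=0,\quad V(y_1)=0,\quad V(y_0)=1.$$
The update is as follows.

| State | In the region? | Comparison | New action |
|---|---|---|---|
| $y_0$ | no | $G(\text{exit})=\gamma<\gamma\kappa=G(\text{stay})$ | exit |
| $y_1$ | no | $G(\text{stay})=\gamma^2\kappa<\kappa=G(\text{exit})$ | stay |
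| $d_0$ | yes | $G(\text{go})=\gamma^K\kappa<p$ and $Q(\text{go})=\gamma^{K-1}>\theta$ | go |
| $d_1$ | either | $G(\text{stop})=0<G(\text{go})$ and $Q(\text{go})=0<\theta$ | stop |

Thus $\sigma_1$ is followed by $\sigma_0$, and by symmetry $\sigma_0$ is followed by $\sigma_1$. Both violate the constraint infinitely often from $y_0\in\mathrm X^*$.

*Proof of part 2.* We connect a network to the oscillator. This makes the network's states feasible, while the oscillation keeps FPI from using the connection.

Choose $0<\varepsilon<\min\{\theta,p\}$ with $1+\beta\varepsilon<\min\{\kappa,1/\gamma\}$. Choose $j\ge2$ with $\gamma^jM\le\varepsilon$, and put $b=0^j1$. Then $\ell(b)<p$ and $\ell(1b)>1$. Choose $L$ satisfying (3) and $\gamma^{L-j-1}M\le\varepsilon$. Take the oscillator together with the MDP of the network in Lemma V.3, sharing $\bot$, and make three additions.

- Add a violating state $z^*$. Its action $s\in\{0,1\}$ moves to $x_{i^*}^s$ with reward $sB$, where $B>\gamma^{-L}$ is an integer.
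- Give each $d_i$ an *alarm* action that reaches $z^*$ in $L$ steps, along a private path with zero labels and rewards.
- Give an *escape* action, leading to $y_0$ with reward zero, to every non-violating state outside the oscillator whose successors are all non-violating.

Every rail receives an escape action, since $j\ge2$. The only infeasible non-violating states are path states whose unique successor is violating. The failure horizon is therefore $1$.

Call a policy *regular* if it uses no escape action, agrees with $\sigma_0$ or $\sigma_1$ on the oscillator, and encodes a pair of bit vectors. Start from a regular policy that encodes $(\xi,\xi)$ and chooses $0$ at $z^*$.

Consider any regular policy. Outside the oscillator, every successor of a violating state has $F\le\varepsilon$, by the choice of $j$ and $L$. So violating states there have $F\le1+\beta\varepsilon$, and non-violating states there have $F\le\gamma(1+\beta\varepsilon)$. At a state with an escape action, every other action satisfies
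$$G\le\gamma^2(1+\beta\varepsilon)<\gamma^2\kappa\le\gamma F(y_0)=G(\text{escape}).$$
Also $\gamma^2\kappa>p$, so escape is neither admissible nor a minimizer. The network therefore updates as in Lemma V.2, and $z^*$ makes the same choice as $z_{i^*}$.

While $z^*$ chooses $0$, we have $Q(\text{alarm})\le\delta\le\varepsilon<\theta$ and $G(\text{alarm})>0$. Stop is better than alarm under both branches of (1), so the next policy is regular. If the machine rejects, all iterates are regular and none is safe.

If the machine accepts, consider the first iterate in which $z^*$ chooses $1$. It is regular, and we may assume that it agrees with $\sigma_1$, since the other case only exchanges the indices below. Now $G(\text{alarm})\le\delta<p$ and $Q(\text{alarm})\ge\gamma^LB>1$. Each $d_i$ therefore chooses alarm if it is in the region and stop otherwise. As before, $y_0$ switches to exit, $y_1$ switches to stay, and no escape is used.

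Under the resulting policy $F(d_i)\le\varepsilon$, so
$$\gamma\le F(y_0)\le\gamma(1+\beta\varepsilon)<1,\qquad F(y_1)=\gamma F(y_0)\ge p.$$
Both states $y_i$ lie outside the region. At each of them, $G(\text{stay})<\gamma\le G(\text{exit})$. Both stay in the next policy $\pi$, and so $F^\pi(y_0)=F^\pi(y_1)=0$.

Every state of $\mathrm X^*$ now has an action with $G^\pi=0$: escape, stay, stop, or its only action. Under either branch of (1), it chooses an action with $G^\pi<p$. By exactness $\pi'$ keeps $\mathrm X^*$ invariant, so $\pi'$ is safe. ∎

Suppose that the linear feasibility function, the threshold and the rewards are rational, and that remaining ties are broken by index. One iteration then takes polynomial time, so the decision problems in Theorems V.2 and VI.2 are complete for their classes. The hardness belongs to the algorithm, since the underlying safe RL problems can be solved in polynomial time.

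## VII. Practical Implementations

The deep RL implementation in [1] uses the CDF, and our results support that choice. One may still want to count violations, for example to prefer recoveries that incur fewer of them [18]. This can be done with a dead zone in the backup at violating states:
$$\varphi_0(v)=\gamma v,\qquad\varphi_1(v)=1+\gamma\max\{v-p,0\}.\tag{8}$$

**Proposition VII.1 (Repair of the CVF).** With the backup (8), the region expands monotonically and $\pi_{k+1}=\pi_k$ for $k\ge2mJ+1$. If $p$ is exact, the output is an optimal safe policy. For every policy,
$$(1-\gamma p)F^\pi_{\mathrm{CVF}}\le F^\pi\le F^\pi_{\mathrm{CVF}}.$$

*Proof.* The map $\varphi_0$ sends $[0,p]$ into $[0,p)$, and $\varphi_1$ is constant on $[0,p]$. Hence the function is forgetful, and $\varphi_a(p)=\ell(a)$ whenever $a$ contains a $1$, so there is no trap. Theorems IV.1 and V.1 apply.

If $p$ is exact, the final region is $\mathrm X^*$ and the final actions there are admissible. The output is therefore safe. It is optimal by Lemma VI.1, whose proof does not use linearity.

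Finally, $(1-\gamma p)s+\gamma v\le\varphi_s(v)\le s+\gamma v$ for $s\in\{0,1\}$. Comparing fixed points gives the stated bounds. ∎

## VIII. Conclusion

Feasibility functions that are interchangeable at threshold zero behave differently at a positive threshold. Region expansion is equivalent to the absence of traps, and termination is equivalent to forgetfulness. Under fast failure, the critical value of $\beta p$ for linear feasibility functions is $1-\gamma$, up to the factor $\gamma/(2\gamma-1)$. We have not determined its exact position within that interval for every $\beta$ and $\gamma$. The analysis assumes deterministic dynamics and policies with exact evaluation, so none of the failures shown here is caused by noise or function approximation.
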